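\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\bm{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\QV}{\mathrm{QC}^{\mathrm{vis}}}
\newcommand{\QH}{\mathrm{QC}^{\mathrm{hid}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Gmono}{\mathcal{G}_{\mathrm{MONO}}}
\newcommand{\Glip}{\mathcal{G}_{\mathrm{RLIP}}}
\newcommand{\Call}{\mathcal{C}_{\mathrm{ALL}}}
\newcommand{\Clip}{\mathcal{C}_{\mathrm{LIP}}}
\newcommand{\Cent}{\mathcal{C}_{\mathrm{ENT}}}

\title{Entropy Determines the Query Complexity of\\ Learning Thresholds with Censored Feedback}
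\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner proposes a threshold $\gamma$ and earns an unknown reward $g(\gamma,v)$ if a latent value $v$ is at least $\gamma$. Zhang, Lin, Zheng, Feng, Teng and Deng showed that finding an $\eps$-optimal threshold takes $\tilde\Theta(1/\eps^3)$ queries when $g$ is monotone in $\gamma$ and the CDF of $v$ is Lipschitz. We weaken the Lipschitz assumption and determine the complexity up to absolute constants. Suppose the learner sees whether each query was censored. If the density $f$ of $v$, which may be unbounded, satisfies $\int f\log f\le H$, then the complexity at confidence $1-\delta$ is $\Theta(\eps^{-3}(H+\log(1/\delta)))$. For $L$-Lipschitz CDFs it is $\Theta(\eps^{-3}\log(L/\delta))$. One algorithm attains both bounds without knowing $H$ or $L$. If censoring cannot be told apart from a zero reward, the Lipschitz case costs $\Theta(L\eps^{-3}\log(1/\delta))$ instead. We also characterize the distribution classes of finite complexity. In the adversarial online setting with visible censoring, we prove that the minimax regret is $\Theta(\min\{T,T^{2/3}\log^{1/3}(eL)\})$, improving on the $O(L^{1/3}T^{2/3})$ given by uniform discretization.
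\end{abstract}

\section{Introduction}
Reserve prices, hiring bars and task requirements are all cutoffs on a quantity that the decision maker never observes. Raising a cutoff may increase the reward from the agents who clear it, but fewer agents will do so. Zhang et al.~\cite{Z} modeled this tradeoff as an active learning problem. For monotone rewards, they proved that no finite number of queries works for all value distributions, while $\tilde\Theta(1/\eps^3)$ queries are necessary and sufficient for a Lipschitz CDF.

Values in these applications can be highly concentrated, so the Lipschitz constant may be large or infinite. This raises three questions.
\begin{itemize}
\item How does the number of queries depend on the concentration of the values?
\item Does the rate $1/\eps^3$ hold for unbounded densities?
\item Can a mild dependence on concentration be kept when an adversary changes the instance every round?
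\end{itemize}

\subsection{Our Model and Contribution}
\paragraph{An informal version of the model}
A query $\gamma\in[0,1]$ draws a fresh value $v\sim F$ and returns $g(\gamma,v)\1_{v\ge\gamma}$. The learner wants, with probability $1-\delta$, a threshold whose expected reward is within $\eps$ of the best. We say that censoring is \emph{visible} if the learner also sees $\1_{v\ge\gamma}$, and \emph{hidden} otherwise. The two coincide when $g$ is positive.

For monotone $g$ and an $L$-Lipschitz CDF, the bounds in \cite[Theorems 4.3 and 4.1, Appendix D]{Z} are
\begin{equation}\label{eq:old}
\Omega\Big(\frac1{\eps^3}+\frac1{\eps^2}\log\frac1\delta\Big),\qquad
O\Big(\frac{L}{\eps^3}\log\frac{L}{\eps\delta}\Big),\qquad
O\Big(\frac1{\eps^3}\log\frac L\eps\,\log\frac{\log(L/\eps)}{\eps\delta}\Big).
\end{equation}
The formal model of \cite{Z} has hidden censoring, but the proof of the last bound estimates $F$ from queries and therefore uses visible censoring. Theorem~\ref{thm:hidden} shows that this use cannot be avoided. We treat both kinds of feedback.

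\paragraph{Our contributions}
Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) is that, with monotone rewards and visible censoring, the query complexity over densities with $\int f\log f\le H$ is
\[
\Theta\Big(\frac{H+\log(1/\delta)}{\eps^3}\Big).
\]
This class contains every $e^H$-Lipschitz CDF, and the lower bound already holds for those. So the gap in \eqref{eq:old} is closed in all three parameters. The rate $1/\eps^3$, with no $\log(1/\eps)$ factor, also extends to unbounded densities, including every density in $L^p$ with $p>1$.

We also settle the remaining cases in Table~\ref{tab:results}, by more standard arguments, and characterize the distribution classes that can be learned with finitely many queries (Theorem~\ref{thm:char}).

Finally, we determine the minimax regret against an adaptive adversary (Theorem~\ref{thm:online}). The algorithm of \cite{Z}, with its grid tuned to $L$, has regret $O(L^{1/3}T^{2/3})$. With visible censoring we replace $L$ by $\log(eL)$ and prove a matching lower bound.

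\begin{table}[ht]
\centering
\caption{Query complexity for $\eps\le1/128$, $\delta\le1/8$ and $L\ge1$. All implied constants are absolute.}\label{tab:results}
\medskip
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
Reward / Value & Hidden censoring & Visible censoring & Theorems\\ \hline
Monotone / $L$-Lipschitz & $\Theta(\frac L{\eps^3}\log\frac1\delta)$ & $\Theta(\frac1{\eps^3}\log\frac L\delta)$ & \ref{thm:upper}, \ref{thm:hidden}, \ref{thm:lower}\\ \hline
Monotone / $\int f\log f\le H$ & $e^{\Theta(H/\eps)}\log\frac1\delta$, for $H\ge2$ & $\Theta(\frac1{\eps^3}(H+\log\frac1\delta))$ & \ref{thm:upper}, \ref{thm:hidden}, \ref{thm:lower}\\ \hline
$L$-right-Lipschitz / General & $\Theta(\frac L{\eps^3}\log\frac1\delta)$ & $\Theta(\frac L{\eps^3}\log\frac1\delta)$ & \ref{thm:hidden}\\ \hline
\end{tabular}
\end{table}

\subsection{Related Works}
The closest work is \cite{Z}, from which we take the model and the idea of using approximate quantiles of $F$ as candidate thresholds. The case $g(\gamma,v)=\gamma$ is posted pricing \cite{KL,LSTW}. Cesa-Bianchi et al.~\cite{CCCFL} prove $T^{2/3}$ regret, using a uniform grid, for the related problem of bidding in smooth first-price auctions with unknown values.

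Finding one quantile is a noisy binary search problem \cite{FRPU,KK,GP}. Estimating a whole CDF on $n$ points takes $O(\eps^{-3}\log n)$ threshold queries \cite{MN,OGKG}; see \cite{CLM} for higher dimensions. One can already sharpen \eqref{eq:old} by running a noisy binary search for each quantile on a fine grid, followed by median elimination \cite{EMM}. That route gives $O(\eps^{-3}\log(L/(\eps\delta)))$ for Lipschitz CDFs. Under an entropy bound the grid needs $e^{\Theta(H/\eps)}$ points, and the cost becomes of order $H/\eps^4$. Our algorithm uses the backtracking walk of Feige et al.~\cite{FRPU} and, like Gretta and Price~\cite{GP}, reports an order statistic of visited points. The gain comes from letting one walk find all the quantiles, as in finger search, and bounding its total length by the entropy.

Our main lower bound hides $\Theta(1/\eps)$ lumps of mass, as Okoroafor et al.~\cite{OGKG} do for CDF estimation. The extra difficulty here is that the learner outputs only one threshold. The factor $\log(1/\delta)$ comes from the change of measure argument of Mannor and Tsitsiklis~\cite{MT}. The parameter in Theorem~\ref{thm:char} is an interval version of the fragmentation number of Blanchard, Shetty and Rakhlin~\cite{BSR}. The form of that theorem parallels the characterization of bandit learnability by Hanneke and Wang~\cite{HW}.

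Our online algorithm borrows two ideas. Querying the quantiles of the current weights is due to \cite{OGKG}, who use it for estimation. Tuning the Tsallis entropy to remove a logarithm follows Eldowa et al.~\cite{EECC}.

\section{Model}
Logarithms are natural unless a base is shown, and $[n]=\{1,\dots,n\}$. The symbol $F$ denotes a distribution on $[0,1]$ and its CDF, and $F(I)$ is the mass of an interval $I$. An \emph{instance} consists of $F$ and a measurable $g:[0,1]^2\to[0,1]$. Put
\[
b(\gamma,v)=g(\gamma,v)\1_{v\ge\gamma},\qquad U(\gamma)=\E_{v\sim F}[b(\gamma,v)],\qquad S(\gamma)=\Pr_{v\sim F}[v\ge\gamma].
\]
A query $\gamma$ returns $b(\gamma,v)$ for a fresh $v\sim F$, together with $\1_{v\ge\gamma}$ if censoring is visible. A threshold $\gamma$ is \emph{$\eps$-optimal} if $U(\gamma)\ge\sup U-\eps$. Throughout, $0<\eps\le1/128$, $0<\delta\le1/8$, $L\ge1$ and $H\ge0$.

\begin{definition}[query complexity]
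An \emph{$(\eps,\delta)$-estimator} for classes $\mathcal G,\cC$ is an adaptive randomized algorithm that outputs an $\eps$-optimal threshold with probability at least $1-\delta$ whenever $g\in\mathcal G$ and $F\in\cC$. The least worst-case number of queries of such an estimator is $\QV_{\mathcal G,\cC}(\eps,\delta)$ under visible censoring and $\QH_{\mathcal G,\cC}(\eps,\delta)$ under hidden censoring. Clearly $\QV\le\QH$.
\end{definition}

The class $\Gmono$ consists of the $g$ for which each $g(\cdot,v)$ is nondecreasing on $[0,v]$. The class $\Glip(L)$ consists of the $g$ with $g(y,v)-g(x,v)\le L(y-x)$ whenever $x\le y\le v$. We write $\Call$ for all distributions and $\Clip(L)$ for those with an $L$-Lipschitz CDF.

\begin{definition}[entropy]
If $F$ has density $f$, let $\Ent(F)=\int_0^1f\log f$, its relative entropy with respect to the uniform distribution. Otherwise let $\Ent(F)=\infty$. Put $\Cent(H)=\{F:\Ent(F)\le H\}$.
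\end{definition}
Note that $\Clip(L)\subseteq\Cent(\log L)$. Monotonicity enters only through the following form of \cite[Lemma 4.1]{Z}.

\begin{lemma}\label{lem:mono}
If $g\in\Gmono$, then $D=S-U$ is nonincreasing. Hence $U(y)\ge U(x)-F([x,y))$ for $x\le y$.
\end{lemma}
\begin{proof}
We have $D(\gamma)=\E[(1-g(\gamma,v))\1_{v\ge\gamma}]$. For each $v$, the integrand is nonnegative and nonincreasing on $[0,v]$, and zero afterwards.
\end{proof}

\section{Impossibility result: monotone reward function and arbitrary distribution classes}
Zhang et al.\ proved that $\Call$ has infinite query complexity. We first identify all classes with this property. Let $N_\cC(\beta)\le\infty$ be the supremum of the number of pairwise disjoint closed intervals, possibly single points, each of which has mass greater than $\beta$ under some member of $\cC$.

\begin{theorem}\label{thm:char}
For every nonempty class $\cC$,
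\begin{align*}
\tfrac12N_\cC(\eps)-1&\le\QH_{\Gmono,\cC}(\eps,\delta)\le O\Big(\frac{N_\cC(\eps/2)}{\eps^2}\log\frac1\delta\Big),\\
\log_3\big(\tfrac12N_\cC(\eps)\big)&\le\QV_{\Gmono,\cC}(\eps,\delta)\le O\Big(\frac1{\eps^3}\log\frac{1+\eps N_\cC(\eps/2)}\delta\Big).
\end{align*}
So, under either feedback, the complexity is finite for every $\eps$ if and only if $N_\cC(\beta)$ is finite for every $\beta>0$.
\end{theorem}

\paragraph{High-level ideas}
Any interval that can carry mass can be made the only place where reward is earned. If few such intervals are disjoint, a few points meet all of them, and one of these points is nearly optimal.

\begin{proof}
\emph{Lower bounds.} Take disjoint closed intervals $I_1,\dots,I_N$ and $F_i\in\cC$ with $F_i(I_i)>\eps$. Let $a_i=\min I_i$ and $g_i(\gamma,v)=\1_{\gamma\ge a_i}\1_{v\in I_i}$. In instance $(F_i,g_i)$, thresholds outside $I_i$ always give reward $0$, while $U(a_i)>\eps$. So a correct output lies in $I_i$.

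Draw $i$ uniformly, and fix the random seed of an $M$-query estimator so that it succeeds with probability at least $1/2$. With visible censoring each query has three possible answers. There are then at most $3^M$ outputs, so $3^M\ge N/2$. With hidden censoring, consider the $M$ queries and the output of the run in which every answer is $0$. If $I_i$ contains none of these points, instance $i$ produces that run and the estimator fails. So $M+1\ge N/2$.

\emph{Upper bounds.} We use the classical fact that a family of closed intervals in $[0,1]$ with at most $N$ pairwise disjoint members is met by $N$ points. To see it, let $x$ be the infimum of the right endpoints. Every member that avoids $x$ lies strictly to its right. A finite disjoint collection of such members can be enlarged by a member whose right endpoint is close enough to $x$. So at most $N-1$ of them are pairwise disjoint, and induction applies.

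Apply this to the closed intervals of mass greater than $\eps/2$ under some member of $\cC$, and add the point $1$. We get a set $\Gamma$ with $|\Gamma|\le N_\cC(\eps/2)+1$. Given $\gamma$, let $y$ be the least point of $\Gamma$ with $y\ge\gamma$. Every closed subinterval of $[\gamma,y)$ avoids $\Gamma$, so $F([\gamma,y))\le\eps/2$. By Lemma~\ref{lem:mono}, $\Gamma$ contains an $\eps/2$-optimal threshold. It remains to optimize over $\Gamma$ to accuracy $\eps/2$. Use Fact~\ref{fact:me} for hidden censoring and Lemma~\ref{lem:grid} below for visible censoring.
\end{proof}

\section{Tight Query Complexity}
\subsection{Monotone reward function and value distribution of bounded entropy}
The closed dyadic subintervals of $[0,1]$ form an infinite binary tree with root $[0,1]$. Call a node \emph{$\beta$-heavy} if its $F$-mass is at least $\beta$, and let $h_\beta(F)$ be the number of $\beta$-heavy nodes. This number is finite when $F$ is continuous, by uniform continuity.

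\begin{lemma}\label{lem:entropy}
For $0<\beta\le1$, we have $h_\beta(F)\le(5+2\,\Ent(F))/\beta$.
\end{lemma}
\begin{proof}
Assume $\Ent(F)<\infty$ and let $d_0=\lceil\log_2(1/\beta)\rceil$. There are at most $2^{d_0+1}\le4/\beta$ nodes of depth at most $d_0$. Let $I_1,\dots,I_s$ be the inclusion-minimal heavy nodes of depth greater than $d_0$, with depths $d_1,\dots,d_s$. Every heavy node deeper than $d_0$ contains one of them, so there are at most $\sum_i(d_i-d_0)$ such nodes. Since $F(I_i)/|I_i|\ge\beta2^{d_i}\ge2^{d_i-d_0}$, Jensen's inequality gives
\[
\int_{I_i}f\log f\ \ge\ F(I_i)\log\frac{F(I_i)}{|I_i|}\ \ge\ \beta(d_i-d_0)\log2 .
\]
The $I_i$ have disjoint interiors and $f\log f\ge-1/e$ everywhere. Hence $\sum_i(d_i-d_0)\le(\Ent(F)+1/e)/(\beta\log2)$, and the lemma follows.
\end{proof}

\begin{theorem}\label{thm:upper}
Under visible censoring there is an algorithm, given only $\eps$ and $\delta$, with the following guarantee. For every $g\in\Gmono$ and every continuous $F$, with probability at least $1-\delta$ it outputs an $\eps$-optimal threshold after
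\[
O\Big(\frac{h_{\eps/9}(F)}{\eps^2}+\frac1{\eps^3}\log\frac1\delta\Big)\ \le\ O\Big(\frac{\Ent(F)+\log(1/\delta)}{\eps^3}\Big)
\]
queries. In particular,
\[
\QV_{\Gmono,\Cent(H)}(\eps,\delta)=O\Big(\frac{H+\log(1/\delta)}{\eps^3}\Big),\qquad
\QV_{\Gmono,\Clip(L)}(\eps,\delta)=O\Big(\frac1{\eps^3}\log\frac L\delta\Big).
\]
\end{theorem}

\paragraph{High-level ideas}
One random walk on the dyadic tree looks for $O(1/\eps)$ quantiles from left to right. Without noise, a tour of these quantiles passes only through heavy nodes and uses each edge at most twice. A potential argument shows that each noisy error costs $O(1)$ extra steps, even if it leads to a wrong quantile. We can tolerate wrong quantiles because only one of them matters, namely the one just to the right of an optimal threshold. Thus no union bound over the quantiles is needed.

\paragraph{The sweep}
Fix integers $m\ge2$ and $k\ge1$, and put $\alpha=1/m$. The sweep has stages $j=1,\dots,m-1$. The first stage starts at the root, and each later stage starts where the previous one ended. In stage $j$, a \emph{step} at the node $[x,z]$ with midpoint $y$ is as follows.
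\begin{enumerate}
\item Query each of $x,y,z$ afresh $3m^2$ times. Let $\hat F$ be the fraction of censored queries at each point.
\item If some point has $|\hat F-j\alpha|\le2\alpha$, cast one \emph{vote} for the leftmost such point and stay at the node.
\item Otherwise make a \emph{move}. Label a point ``right'' if $\hat F<j\alpha$ there, and ``left'' if not. If $x$ is labeled right and $z$ is labeled left, go to the child on the side given by the label of $y$. In all other cases go to the parent. The root is its own parent.
\end{enumerate}
The stage ends as soon as its votes outnumber its moves by $k$. It reports $\gamma_j$, the lower median of its votes. The sweep returns $\Gamma=\{\gamma_1,\dots,\gamma_{m-1},1\}$.

\begin{lemma}\label{lem:sweep}
Let $F$ be continuous, and fix $\gamma^\circ\in[0,1]$. With probability at least $1-9e^{-k/7}$, both of the following hold.
\begin{enumerate}
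\item[(a)] The sweep ends within $8h_{2\alpha}(F)+2mk$ steps.
\item[(b)] Some $\gamma\in\Gamma$ satisfies $\gamma\ge\gamma^\circ$ and $F(\gamma)-F(\gamma^\circ)\le7\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a step \emph{accurate} if $|\hat F-F|\le\alpha$ at its three points. By Hoeffding's inequality, a step is inaccurate with probability at most $6e^{-6}<1/64$, given the past. Let $B_t$ count the inaccurate steps among the first $t$ steps of the sweep, where steps that are never performed count as accurate. Then
\begin{equation}\label{eq:tail}
\Pr[B_t\ge t/8]\le8^{-t/8}\,\E[8^{B_t}]\le8^{-t/8}(1+7/64)^t\le e^{-t/7}.
\end{equation}
The same bound holds for the first $t$ steps of any fixed stage.

\emph{Accurate moves make progress.} Let $J_j=\{x:|F(x)-j\alpha|\le\alpha\}$. This is a closed interval of mass $2\alpha$, and both its endpoints are nondecreasing in $j$. The nodes containing $J_j$ form a finite path from the root. Let $I_j$ be the last node of this path, let $I_0$ be the root, and let $d$ denote tree distance.

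Consider an accurate move in stage $j$. All three points have $|F-j\alpha|>\alpha$. So they lie outside $J_j$, and each label gives the side on which $J_j$ lies. If the walk goes to a child, that child contains $J_j$. Otherwise $J_j$ is disjoint from the current node, so that node is not on the path from the root to $I_j$. In both cases the distance to $I_j$ drops by one.

\emph{The tour is short.} Write $h=h_{2\alpha}(F)$. We claim that
\begin{equation}\label{eq:tour}
\sum_{j=1}^{m-1}d(I_{j-1},I_j)\le2h.
\end{equation}
The edge from a node $I$ to its parent lies between $I_{j-1}$ and $I_j$ if and only if exactly one of these two nodes is in the subtree of $I$. For $j\ge1$, the node $I_j$ is in that subtree if and only if $J_j\subseteq I$. The indices with $J_j\subseteq I$ are consecutive, and there are none unless $I$ is $2\alpha$-heavy. So each edge is used at most twice, and at most $h$ edges are used. This proves \eqref{eq:tour}.

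\emph{Proof of (a).} When the walk is at node $I$ in stage $j$, let
\[
\Phi=d(I,I_j)+\sum_{i=j+1}^{m-1}d(I_{i-1},I_i).
\]
This potential is nonnegative and is initially at most $2h$. An accurate move lowers it by one, an inaccurate move raises it by at most one, and a vote leaves it unchanged. Passing to the next stage cannot raise it, by the triangle inequality, wherever the walk is at that time. So the first $t$ steps contain at most $2h+2B_t$ moves. Votes exceed moves by at most $k$ in each stage. Hence, if the sweep performs $t$ steps,
\[
t\le2(2h+2B_t)+mk.
\]
For $t=8h+2mk$ this forces $B_t\ge t/8$, which has probability at most $e^{-k/7}$ by \eqref{eq:tail}.

\emph{Proof of (b).} If $F(\gamma^\circ)\ge1-4\alpha$, take $\gamma=1$. Otherwise fix the $j\in[m-1]$ with
\[
F(\gamma^\circ)+3\alpha<j\alpha\le F(\gamma^\circ)+4\alpha .
\]
Apply \eqref{eq:tail} to stage $j$. Except with probability $\sum_{t\ge k}e^{-t/7}\le8e^{-k/7}$, for every $t\ge k$ fewer than $t/8$ of its first $t$ steps are inaccurate. If the stage ends after $t$ steps, then $t\ge k$ and more than $t/2$ votes were cast. So most votes are accurate. Accurate votes lie in the interval $\{x:|F(x)-j\alpha|\le3\alpha\}$, and therefore so does the median. Thus $F(\gamma^\circ)<F(\gamma_j)\le F(\gamma^\circ)+7\alpha$, which also gives $\gamma_j>\gamma^\circ$.
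\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run the sweep with $m=\lceil16/\eps\rceil$ and $k=\lceil7\log(18/\delta)\rceil$. Then run median elimination (Fact~\ref{fact:me}) on $\Gamma$ with accuracy $\eps/2$ and failure probability $\delta/2$.

Fix $\gamma^\circ$ with $U(\gamma^\circ)\ge\sup U-\alpha$. The conclusions of Lemma~\ref{lem:sweep} hold with probability at least $1-\delta/2$. By (b) and Lemma~\ref{lem:mono}, some $\gamma\in\Gamma$ then has $U(\gamma)\ge\sup U-8\alpha\ge\sup U-\eps/2$. So the output is $\eps$-optimal if median elimination succeeds. Each step uses $9m^2$ queries and $2\alpha\ge\eps/9$. By (a), the total number of queries is at most
\[
9m^2\big(8h_{\eps/9}(F)+2mk\big)+O\big(m\eps^{-2}\log(1/\delta)\big).
\]
Lemma~\ref{lem:entropy} gives the bound in terms of entropy. For the worst-case bounds, halt the algorithm when it exceeds the corresponding budget.
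\end{proof}

The sweep also handles distributions with atoms when the thresholds come from a finite set. The next lemma is proved in Appendix~\ref{app:grid}.

\begin{lemma}\label{lem:grid}
Let $g\in\Gmono$, $F\in\Call$, and let $x_1<\dots<x_N$ be given. Under visible censoring, $O(\eps^{-3}\log((1+\eps N)/\delta))$ queries suffice to find, with probability at least $1-\delta$, an index $i$ with $U(x_i)\ge\max_lU(x_l)-\eps$.
\end{lemma}

\subsection{Right-Lipschitz reward function, and hidden censoring}
The logarithmic dependence on $L$ used both monotonicity and visible censoring. In the other cases of Table~\ref{tab:results}, the dependence is linear.

\begin{theorem}\label{thm:hidden}
Each of $\QH_{\Gmono,\Clip(L)}(\eps,\delta)$, $\QH_{\Glip(L),\Call}(\eps,\delta)$ and $\QV_{\Glip(L),\Call}(\eps,\delta)$ is
\[
\Theta\Big(\frac L{\eps^3}\log\frac1\delta\Big).
\]
For $H\ge2$, we have $\QH_{\Gmono,\Cent(H)}(\eps,\delta)=e^{\Theta(H/\eps)}\log(1/\delta)$.
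\end{theorem}
In these cases one can plant a bump of width $O(\eps/L)$ that leaves the feedback at all other thresholds unchanged. The proof is in Appendix~\ref{app:hidden}.

\subsection{Lower Bound}
We now show that Theorem~\ref{thm:upper} is optimal.

\begin{theorem}\label{thm:lower}
We have
\[
\QV_{\Gmono,\Clip(L)}(\eps,\delta)=\Omega\Big(\frac1{\eps^3}\log\frac L\delta\Big).
\]
This holds even for rewards that take values in $\{\frac12,1\}$ and are nondecreasing in both arguments.
\end{theorem}

\paragraph{High-level ideas}
We take $\Theta(1/\eps)$ cells and squeeze the mass of each into one of about $L$ slots. The reward is chosen so that the utility is flat, except for a bump in the occupied slot of one cell. The learner cannot notice the bump without querying that slot $\Omega(1/\eps^2)$ times. So even when there is no bump, it must find the occupied slot of most cells. Each such search costs $\Omega(\eps^{-2}\log L)$ queries.

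\begin{proof}
\emph{The instances.} Let $\eta=4\eps$, $m=\lfloor1/(8\eta)\rfloor\ge4$ and $n=\lfloor L\rfloor$. For $i\in[m]$, let $c_i=\frac14+(i-1)\eta$ and define the \emph{cell} $C_i=[c_i,c_i+\eta)\subseteq[\frac14,\frac38]$. Split it into $n$ equal half-open \emph{slots} $C_{i,1},\dots,C_{i,n}$.

For $\theta\in[n]^m$, let $F_\theta$ have density $1$ outside the cells, $n$ on each $C_{i,\theta_i}$, and $0$ on the other slots. We also allow $\theta_i=*$, meaning density $1$ on all of $C_i$. In every case $F_\theta\in\Clip(L)$, $F_\theta(\gamma)=\gamma$ outside the cells, and $F_\theta(\gamma)\in[c_i,c_i+\eta]$ on $C_i$.

Given a nondecreasing $W:[0,1]\to[0,1]$, let
\[
g(\gamma,v)=\tfrac12+\tfrac12\1_{F_\theta(v)\ge1-W(\gamma)} .
\]
This reward is nondecreasing in both arguments. It is positive, so $b$ reveals whether the query was censored. The variable $F_\theta(v)$ is uniform on $[0,1]$. Writing $w=\min\{W(\gamma),1-F_\theta(\gamma)\}$, a query $\gamma$ therefore returns $0,\frac12,1$ with probabilities
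\begin{equation}\label{eq:law}
F_\theta(\gamma),\qquad1-F_\theta(\gamma)-w,\qquad w,
\end{equation}
and $U(\gamma)=\frac12(1-F_\theta(\gamma)+w)$.

The \emph{flat} instance $P_\theta$ uses $W=F_\theta$, and has $U\le\frac12$ everywhere. For $\theta\in[n]^m$, the \emph{bump} instance $P_{\theta,i}$ uses $W=c_i+\eta$ on $C_{i,\theta_i}$ and $W=F_\theta$ elsewhere. This $W$ is nondecreasing, because $F_\theta$ rises from $c_i$ to $c_i+\eta$ across that slot. These instances have the following properties.
\begin{enumerate}
\item[(P1)] $P_{\theta,i}$ and $P_\theta$ have the same feedback law outside $C_{i,\theta_i}$. In $P_{\theta,i}$ the left endpoint of that slot has utility $\frac12+2\eps$, so all $\eps$-optimal thresholds lie in the slot.
\item[(P2)] Changing $\theta_i$ does not change the feedback law of $P_\theta$ outside $C_i$.
\item[(P3)] At a threshold in a cell, the feedback laws of any two of the instances have KL divergence at most $\kappa=24\eta^2$.
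\end{enumerate}
For (P3), the probabilities in \eqref{eq:law} are all at least $\frac14$ in a cell, and they differ between instances by at most $\eta,2\eta,\eta$. So the $\chi^2$ divergence, which bounds the KL divergence, is at most $4\cdot6\eta^2$.

Now fix an $(\eps,\delta)$-estimator with $M$ queries.

\emph{Dependence on $\delta$.} Fix any $\theta\in[n]^m$. By (P1), (P3) and Lemma~\ref{lem:needle},
\begin{equation}\label{eq:lowdelta}
M\ge\frac m{12\kappa}\log\frac1\delta .
\end{equation}

\emph{Dependence on $L$.} Let $r=\lfloor1/(32\kappa)\rfloor$. We have $r\ge1$ since $\eps\le1/128$, and $r\le M$ by \eqref{eq:lowdelta}. Make the estimator query its output $r$ more times, so that it uses at most $2M$ queries. Let $E_i$ be the event that the slot $C_{i,\theta_i}$ receives at least $r$ queries. By (P1), $P_{\theta,i}(E_i)\ge\frac78$.

Stop the run at the $r$th query in this slot, or at its end if there is no such query. The stopped transcript determines $E_i$. By Fact~\ref{fact:kl}, its laws under $P_\theta$ and $P_{\theta,i}$ have divergence at most $r\kappa\le\frac1{32}$. Pinsker's inequality bounds their total variation distance by $\frac18$. Hence
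\[
P_\theta(E_i)\ge\tfrac34\qquad\text{for all }\theta\in[n]^m\text{ and }i\in[m].
\]

Draw $\theta$ uniformly from $[n]^m$ and run on $P_\theta$. Let $P$ be the joint law of $\theta$ and the transcript. Fix a cell $C_i$ that receives at most $2M/m$ queries in expectation under $P$, and put $B=8M/m$. By Markov's inequality, this cell receives more than $B$ queries with probability at most $\frac14$. So the event
\[
G=\{\text{at least $r$ of the first $\lfloor B\rfloor$ queries in $C_i$ lie in $C_{i,\theta_i}$}\}
\]
has $P(G)\ge\frac12$. In particular, $x=B/r$ is at least $1$.

Let $Q$ be the joint law in which $\theta$ is again uniform, but the feedback comes from the flat instance with $\theta_i$ replaced by $*$. Under $Q$ the transcript is independent of $\theta_i$. At most $x$ slots can each receive $r$ of $\lfloor B\rfloor$ queries, so $Q(G)\le x/n$.

Stop the run at the $\lfloor B\rfloor$th query in $C_i$, or at its end. By (P2), (P3) and Fact~\ref{fact:kl}, applied for each $\theta$, the stopped versions of $P$ and $Q$ have divergence at most $B\kappa\le x/32$. Inequality \eqref{eq:dp} gives
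\[
\frac x{32}\ge\frac12\log\frac nx-\log2 .
\]
As $x\ge1$, this yields $\log n\le x/16+\log(4x)\le2x$. Therefore
\[
M=\frac{mrx}8\ge\frac{mr}{16}\log n=\Omega\Big(\frac{\log n}{\eps^3}\Big).
\]
Combining this with \eqref{eq:lowdelta} and $L\le2n$ proves the theorem.
\end{proof}

Since $\Clip(e^H)\subseteq\Cent(H)$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give our main result.

\begin{corollary}
$\QV_{\Gmono,\Cent(H)}(\eps,\delta)=\Theta\big(\frac{H+\log(1/\delta)}{\eps^3}\big)$ and $\QV_{\Gmono,\Clip(L)}(\eps,\delta)=\Theta\big(\frac1{\eps^3}\log\frac L\delta\big)$.
\end{corollary}

\begin{remark}
A factor $\log(1/\eps)$ is needed for H\"older CDFs. Fix $\rho\in(0,1)$ and let $\cC$ be given by $|F(x)-F(y)|\le3|x-y|^\rho$. The increment of $F_\theta$ over a length $s$ is at most $\min\{ns,s+2\eta\}$. With $n=\lfloor\eta^{1-1/\rho}\rfloor$ this is at most $3s^\rho$: use the first bound for $s\le\eta^{1/\rho}$ and the second otherwise. Also $N_\cC(\beta)\le(3/\beta)^{1/\rho}$. The proof above and Theorem~\ref{thm:char} thus give $\QV_{\Gmono,\cC}(\eps,\delta)=\Theta_\rho(\eps^{-3}\log(1/(\eps\delta)))$.
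\end{remark}

\section{Online learning}
\paragraph{Adversarial online threshold learning}
We use the protocol of \cite[Section 5]{Z}. In each round $t\in[T]$, an adversary who knows the past chooses $g_t\in\Gmono$ and $F_t\in\Clip(L)$. The learner, who knows $T$ and $L$, simultaneously chooses $\gamma_t$ and receives the feedback of one query to $(F_t,g_t)$. Let $U_t,S_t,D_t$ be the functions of that instance. The regret is
\[
\sup_{\gamma\in[0,1]}\E\Big[\sum_{t=1}^T\big(U_t(\gamma)-U_t(\gamma_t)\big)\Big].
\]

\begin{theorem}\label{thm:online}
The minimax regret is $\Theta(\min\{T,\,T^{2/3}\log^{1/3}(eL)\})$ under visible censoring and $\Theta(\min\{T,\,L^{1/3}T^{2/3}\})$ under hidden censoring. Both lower bounds hold for instances that do not change over time.
\end{theorem}

The quantiles of $F_t$ cannot be learned here, so we play the quantiles of the learner's own weights. The loss $1-U_t$ is the sum of the nondecreasing function $1-S_t$ and the nonincreasing function $D_t$, and visible censoring gives a sample of each. For any threshold, evaluating the first at the quantile to its left and the second at the quantile to its right underestimates its loss. With $m$ quantiles, the weighted average of the error telescopes to at most $1/m$. The proof is in Appendix~\ref{app:online}.

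\begin{thebibliography}{99}
\bibitem{ALT} J.~Abernethy, C.~Lee, and A.~Tewari. Fighting bandits with a new kind of smoothness. In \emph{NeurIPS}, 2015.
\bibitem{BSR} M.~Blanchard, A.~Shetty, and A.~Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585, 2026.
\bibitem{CLM} M.~Castiglioni, A.~Lunghi, and A.~Marchesi. The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. arXiv:2602.10868, 2026.
\bibitem{CCCFL} N.~Cesa-Bianchi, T.~Cesari, R.~Colomboni, F.~Fusco, and S.~Leonardi. The role of transparency in repeated first-price auctions with unknown valuations. In \emph{STOC}, 2024.
\bibitem{EECC} K.~Eldowa, E.~Esposito, T.~Cesari, and N.~Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. In \emph{NeurIPS}, 2023.
\bibitem{EMM} E.~Even-Dar, S.~Mannor, and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 7:1079--1105, 2006.
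\bibitem{FRPU} U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal. Computing with noisy information. \emph{SIAM J. Comput.}, 23(5):1001--1018, 1994.
\bibitem{GP} L.~Gretta and E.~Price. Sharp noisy binary search with monotonic probabilities. In \emph{ICALP}, 2024.
\bibitem{HW} S.~Hanneke and K.~Wang. A complete characterization of learnability for stochastic noisy bandits. arXiv:2410.09597, 2024.
\bibitem{KK} R.~Karp and R.~Kleinberg. Noisy binary search and its applications. In \emph{SODA}, 2007.
\bibitem{KL} R.~Kleinberg and T.~Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In \emph{FOCS}, 2003.
\bibitem{LS} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{MT} S.~Mannor and J.~Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. \emph{JMLR}, 5:623--648, 2004.
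\bibitem{MN} M.~Meister and S.~Nietert. Learning with comparison feedback: Online estimation of sample statistics. In \emph{ALT}, 2021.
\bibitem{OGKG} P.~Okoroafor, V.~Gupta, R.~Kleinberg, and E.~Goh. Non-stochastic CDF estimation using threshold queries. In \emph{SODA}, 2023.
\bibitem{LSTW} R.~Paes Leme, B.~Sivan, Y.~Teng, and P.~Worah. Pricing query complexity of revenue maximization. In \emph{SODA}, 2023.
\bibitem{Z} J.~Zhang, T.~Lin, W.~Zheng, Z.~Feng, Y.~Teng, and X.~Deng. Learning thresholds with latent values and censored feedback. In \emph{ICLR}, 2024. Numbering refers to arXiv:2312.04653.
\end{thebibliography}

\appendix
\section{Basic math}
\subsection{Median elimination}
\begin{fact}[\cite{EMM}]\label{fact:me}
Given sample access to $K$ distributions on $[0,1]$, one can find with probability at least $1-\delta$ a distribution whose mean is within $\eps$ of the largest, using $O(K\eps^{-2}\log(1/\delta))$ samples.
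\end{fact}

\subsection{Distinguishing distributions}
The next fact is the chain rule for KL divergence; see \cite[Chapter 15]{LS}. Transcripts include the algorithm's random seed.

\begin{fact}\label{fact:kl}
Suppose the feedback laws of instances $P$ and $Q$ agree at thresholds outside a set $A$, and have divergence $\KL(P\|Q)\le\kappa$ at each threshold in $A$. For any algorithm making a bounded number of queries, the divergence between the laws of its transcript is at most $\kappa$ times the expected number of queries in $A$ under $P$.
\end{fact}
For probability measures $P,Q$ and any event $G$, the data processing inequality gives
\begin{equation}\label{eq:dp}
\KL(P\|Q)\ge P(G)\log\frac1{Q(G)}-\log2 .
\end{equation}

\begin{lemma}[after \cite{MT}]\label{lem:needle}
Let $P_0,P_1,\dots,P_K$ be instances with $K\ge2$, and let $A_1,\dots,A_K$ be disjoint sets. Suppose that for each $i\ge1$, the feedback laws of $P_0$ and $P_i$ agree outside $A_i$ and have divergence $\KL(P_0\|P_i)\le\kappa$ in $A_i$. Suppose also that all $\eps$-optimal thresholds of $P_i$ lie in $A_i$. Then every $(\eps,\delta)$-estimator for $P_1,\dots,P_K$ needs $M\ge\frac K{12\kappa}\log\frac1\delta$ queries.
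\end{lemma}
\begin{proof}
Under $P_0$, fewer than $K/2$ of the sets receive more than $2M/K$ queries in expectation. At most one set contains the output with probability greater than $\frac12$. Choose $A_i$ with neither property, and let $G$ be the event that the output is outside $A_i$. Then $P_0(G)\ge\frac12$ and $P_i(G)\le\delta$. By Fact~\ref{fact:kl}, \eqref{eq:dp} and $\delta\le\frac18$,
\[
\frac{2\kappa M}K\ge\frac12\log\frac1\delta-\log2\ge\frac16\log\frac1\delta.\qedhere
\]
\end{proof}

\subsection{Tsallis entropy}
The following bound is standard \cite{ALT,EECC}. We include its proof for completeness.
\begin{lemma}\label{lem:ftrl}
Let $|X|=K$, $q\in(0,1)$, $\xi>0$ and $\hat\ell_1,\dots,\hat\ell_T\in[0,\infty)^X$. Let $p_t$ minimize
\[
G_t(p)=\frac{1-\sum_xp(x)^q}{1-q}+\xi\sum_{s<t}\langle p,\hat\ell_s\rangle
\]
over distributions on $X$. Then $p_t$ has full support, and for every $x^*\in X$,
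\[
\sum_{t=1}^T\big(\langle p_t,\hat\ell_t\rangle-\hat\ell_t(x^*)\big)\le\frac{K^{1-q}}{\xi(1-q)}+\frac\xi{2q}\sum_{t=1}^T\sum_xp_t(x)^{2-q}\hat\ell_t(x)^2 .
\]
\end{lemma}
\begin{proof}
The derivative of $-u^q$ tends to $-\infty$ at $0$, so $p_t$ has full support. Hence $G_t(p)-G_t(p_t)$ equals the Bregman divergence $\mathcal B(p,p_t)$ of the first term of $G_t$, and
\[
\xi\langle p_t,\hat\ell_t\rangle=G_{t+1}(p_{t+1})-G_t(p_t)+\big[\xi\langle p_t-p_{t+1},\hat\ell_t\rangle-\mathcal B(p_{t+1},p_t)\big].
\]
The bracket is a sum over $x$. Put $z=p_t(x)-p_{t+1}(x)$. If $z\le0$, the summand is nonpositive. If $z>0$, the second derivative $qu^{q-2}$ is at least $qp_t(x)^{q-2}$ between the two values. The summand is then at most
\[
\xi\hat\ell_t(x)z-\frac q2p_t(x)^{q-2}z^2\le\frac{\xi^2}{2q}p_t(x)^{2-q}\hat\ell_t(x)^2 .
\]
Sum over $t$, and use $G_{T+1}(p_{T+1})\le\xi\sum_t\hat\ell_t(x^*)$ and $G_1(p_1)\ge-K^{1-q}/(1-q)$.
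\end{proof}

\section{Missing Proofs from Section 4}
\subsection{Proof of Lemma~\ref{lem:grid}}\label{app:grid}
\begin{proof}
Choose $d$ with $N<2^d\le2N$. Let $\tilde F$ be the continuous CDF that linearly interpolates the values
\[
\tilde F(0)=0,\qquad\tilde F(i2^{-d})=1-S(x_i)\ \ (1\le i\le N),\qquad\tilde F(i2^{-d})=1\ \ (N<i\le2^d).
\]
A bit of mean $\tilde F(z)$ can be simulated with at most one query, by choosing one of the two knots adjacent to $z$ with the interpolation weights. So we can run the sweep on $\tilde F$, with $m$ and $k$ as in Theorem~\ref{thm:upper}. Replace each returned $\gamma$ by $x_{i(\gamma)}$, where $i(\gamma)$ is $\lfloor2^d\gamma\rfloor$ clipped to $[1,N]$. Run median elimination on these thresholds with parameters $\eps/2$ and $\delta/2$.

Let $i^*$ maximize $U(x_i)$, and apply Lemma~\ref{lem:sweep} with $\gamma^\circ=i^*2^{-d}$. For the point $\gamma$ in (b), we have $\gamma^\circ\le i(\gamma)2^{-d}\le\gamma$. So $x_{i(\gamma)}\ge x_{i^*}$ and $S(x_{i^*})-S(x_{i(\gamma)})\le7\alpha\le\eps/2$. Correctness follows from Lemma~\ref{lem:mono}.

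It remains to count the $\beta$-heavy nodes of $\tilde F$ for $\beta=\eps/9$. At most $4/\beta$ have depth at most $d_0=\lceil\log_2(1/\beta)\rceil$. Each depth from $d_0+1$ to $d$ has at most $1/\beta$, and there are at most $\log_2(1+2\beta N)$ such depths. On a depth-$d$ node of mass $p$ the distribution is uniform, so that node has at most $2p/\beta$ heavy descendants. Hence $h_\beta(\tilde F)\le(6+\log_2(1+2\beta N))/\beta$. Part (a) gives the claimed number of queries, and we halt if this budget is exceeded.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hidden}}\label{app:hidden}
\begin{proof}
\emph{Upper bounds.} We have $N_{\Clip(L)}(\beta)\le L/\beta$. If $F\in\Cent(H)$ and $F(I)>\beta$, then $F(I)\log(F(I)/|I|)\le H+1$, as in Lemma~\ref{lem:entropy}. Thus $|I|\ge\beta e^{-(H+1)/\beta}$ and $N_{\Cent(H)}(\beta)\le e^{(H+1)/\beta}/\beta$. Theorem~\ref{thm:char} now gives both upper bounds for monotone rewards.

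For $g\in\Glip(L)$ and $x\le y$, we have $b(y,v)\le b(x,v)+L(y-x)$ for every $v$. So the multiples of $\eps/(2L)$ in $[0,1]$ include an $\eps/2$-optimal threshold. Apply Fact~\ref{fact:me} to them.

\emph{Lower bounds for monotone rewards.} For $L<2$, use Theorem~\ref{thm:lower}. For $L\ge2$, let $\eta=2\eps$ and take $K=\lfloor L/(2\eta)\rfloor$ disjoint intervals $A_i=[a_i,a_i+\eta/L)$ in $[\frac14,\frac34)$. Instance $P_i$ spreads the masses $\frac12-\eta$, $\eta$ and $\frac12$ uniformly over $[0,\frac14)$, $A_i$ and $[\frac34,1]$, respectively. Its reward is $1$ if $v\ge\frac34$ or $\gamma\ge a_i$, and $0$ otherwise. The density is at most $L$, and the reward is nondecreasing in both arguments. Instance $P_0$ spreads mass $\frac12$ over each of $[0,\frac14)$ and $[\frac34,1]$, and has reward $\1_{v\ge3/4}$.

Under $P_0$, the hidden feedback is Bernoulli with mean $\min\{\frac12,2(1-\gamma)\}$. The same is true under $P_i$ outside $A_i$. On $A_i$ the mean under $P_i$ lies in $[\frac12,\frac12+\eta]$, and it equals $\frac12+2\eps$ at $a_i$. So Lemma~\ref{lem:needle} applies with $\kappa=5\eta^2$ and gives
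\[
M\ge\frac L{240\eta^3}\log\frac1\delta .
\]
For $H\ge2$, choose $L=e^{(H-1)/\eta}$. The distribution of each $P_i$ then has entropy at most $\log2+\eta\log L\le H$, and the bound is at least $e^{H/(4\eps)}\log(1/\delta)$.

\emph{Lower bound for right-Lipschitz rewards.} It suffices to treat visible censoring. Let $v$ be uniform on $[\frac12,1]$ and put $u=\max\{2v-1,0\}$, which is uniform on $[0,1]$. Take $K=\lfloor L/(32\eps)\rfloor$ disjoint open intervals $A_i\subseteq[0,\frac12]$ of length $16\eps/L$. Let $\lambda_i$ be the tent function on $A_i$ with height $8\eps$ and slopes $\pm L$, extended by zero, and let $\lambda_0=0$. Instance $P_i$ has reward $u^{1-\lambda_i(\gamma)}$. This is $L$-Lipschitz in $\gamma$, because $u^{1-\lambda}\log(1/u)\le1/(e(1-\lambda))\le1$ for $0\le\lambda\le8\eps$.

Outside $A_i$, the feedback of $P_i$ is that of $P_0$ and $U\le\frac12$. At the center of $A_i$, $U=1/(2-8\eps)\ge\frac12+2\eps$. Queries in $A_i$ are never censored, and $-\log b$ is exponential with mean $1-\lambda$, where $\lambda=\lambda_i(\gamma)$. The divergence of such a query is
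\[
\log(1-\lambda)+\frac1{1-\lambda}-1\le\frac{\lambda^2}{1-\lambda}\le128\eps^2 .
\]
Lemma~\ref{lem:needle} gives $M=\Omega(L\eps^{-3}\log(1/\delta))$.
\end{proof}

\section{Proof of Theorem~\ref{thm:online}}\label{app:online}
\begin{proof}
\emph{The algorithm for visible censoring.} Let $n=\lceil L\rceil$ and $\Lambda=2+\log n$. The regret is always at most $T$, so assume $T\ge\Lambda$. Set
\[
m=\lceil(T/\Lambda)^{1/3}\rceil,\qquad K=mn,\qquad X=\{i/K:i\in[K]\},\qquad q=1-1/\Lambda\ge\tfrac12 .
\]
Let $p_t$ be as in Lemma~\ref{lem:ftrl}, for the estimates $\hat\ell_t$ and rate $\xi$ defined below.

The \emph{anchors} of round $t$ are the first point of $X$ and, for each $j\in[m]$, the first point at which the cumulative mass of $p_t$ reaches $j/m$. There are at most $m+1$ anchors. The last point of $X$ is one of them, since $p_t$ has full support. The points strictly between two consecutive anchors have total mass at most $1/m$.

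For $x\in X$, let $x^-\le x\le x^+$ be the nearest anchors, both equal to $x$ if $x$ is an anchor. For each sign $\sigma$, the map $x\mapsto x^\sigma$ partitions $X$ into at most $m+1$ blocks. Let $\pi^\sigma(x)$ be the $p_t$-mass of the block of $x$.

The learner draws $Y\sim p_t$ and an independent uniform sign $\sigma$, and plays $\gamma_t=Y^\sigma$. It observes $a_t=\1_{v_t\ge\gamma_t}$ and the reward $b_t$, and sets
\[
\hat\ell_t(x)=\frac{2(1-a_t)}{\pi^-(x)}\1_{\sigma=-,\;Y^-=x^-}+\frac{2(a_t-b_t)}{\pi^+(x)}\1_{\sigma=+,\;Y^+=x^+}\ \ge0 .
\]

\emph{Bias.} Let $\E_t$ denote expectation given the past and $(F_t,g_t)$, and put $\ell_t=1-U_t=1-S_t+D_t$. Both $S_t$ and $D_t$ are nonincreasing with values in $[0,1]$, by Lemma~\ref{lem:mono}. Therefore
\begin{equation}\label{eq:under}
\E_t[\hat\ell_t(x)]=1-S_t(x^-)+D_t(x^+)\le\ell_t(x).
\end{equation}
Since $\E_t[\ell_t(\gamma_t)]=\frac12\sum_xp_t(x)(\ell_t(x^-)+\ell_t(x^+))$, we also have
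\begin{equation}\label{eq:bias}
\E_t\big[\ell_t(\gamma_t)-\langle p_t,\hat\ell_t\rangle\big]=\frac12\sum_xp_t(x)\big(S_t(x^-)-S_t(x^+)+D_t(x^-)-D_t(x^+)\big)\le\frac1m .
\end{equation}
Indeed, anchors contribute zero, each gap between anchors has mass at most $1/m$, and the differences telescope over the gaps to at most $2$.

\emph{Variance.} At most one term of $\hat\ell_t(x)$ is nonzero, so $\E_t[\hat\ell_t(x)^2]\le2/\pi^-(x)+2/\pi^+(x)$. For either sign, $p_t(x)\le\pi^\sigma(x)$ and concavity give
\[
\sum_x\frac{p_t(x)^{2-q}}{\pi^\sigma(x)}\le\sum_{\text{blocks }A}p_t(A)^{1-q}\le(m+1)^q\le2m^q .
\]
Hence $\sum_xp_t(x)^{2-q}\,\E_t[\hat\ell_t(x)^2]\le8m^q$.

\emph{Regret.} Fix $\gamma$, and let $x^*$ be the least point of $X$ with $x^*\ge\gamma$. By Lemma~\ref{lem:mono}, $\ell_t(x^*)\le\ell_t(\gamma)+L/K\le\ell_t(\gamma)+1/m$. Also $K^{1-q}=m^{1-q}n^{1/\Lambda}\le em^{1-q}$. Taking expectations in Lemma~\ref{lem:ftrl} and using \eqref{eq:under} and \eqref{eq:bias}, we get
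\[
\E\sum_{t=1}^T\big(\ell_t(\gamma_t)-\ell_t(\gamma)\big)\le\frac{2T}m+\frac{e\Lambda m^{1-q}}\xi+8\xi Tm^q .
\]
With $\xi=\sqrt{e\Lambda m^{1-2q}/(8T)}$, this is at most $2T/m+10\sqrt{\Lambda mT}\le17\,T^{2/3}\Lambda^{1/3}$.

\emph{Hidden censoring.} The algorithm of \cite[Theorem 5.1]{Z} on a uniform grid of $K$ points has regret $O(LT/K+\sqrt{KT})$. Take $K=\lceil L^{2/3}T^{1/3}\rceil$.

\emph{Lower bounds.} Suppose an algorithm has regret at most $R>0$ on every fixed instance. Run it and output a uniformly random one of its $T$ thresholds. By Markov's inequality, this is an $(\eps,\frac18)$-estimator with $\eps=8R/T$. If $\eps>1/128$, then $R=\Omega(T)$. Otherwise Theorem~\ref{thm:lower} gives $T=\Omega(\eps^{-3}\log(eL))$ under visible censoring, and Theorem~\ref{thm:hidden} gives $T=\Omega(L\eps^{-3})$ under hidden censoring. Solving for $R$ completes the proof.
\end{proof}

\end{document}
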